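\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\oD}{\overline{\mathcal D}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\bc}{\mathbf c}
\newcommand{\bw}{\mathbf w}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Pen}{\operatorname{Pen}}
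\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\uf}{u^{\rm free}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

\title{A Deep Solver for Stochastic Riccati Equations under Reflected Factor
Dynamics: The Sharp Consistency Window for Bounded Loss Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Shao, and Zhang proposed a deep BSDE solver for the stochastic Riccati
equations of constrained mean--variance portfolio selection with a reflected
Ornstein--Uhlenbeck factor in a ball, and left its error analysis open. The
solver imposes the Neumann condition through a correction layer of width $d$ and
a penalty of weight $\lambda$. We determine exactly which choices of these
parameters are consistent. We take a nondegenerate factor started inside the
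ball and a uniform time step $h$, and study near-minimizers of the exact
population loss among Markovian integrands bounded by a fixed, sufficiently
large constant. In every dimension, they converge to the Riccati solution for
all nondegenerate Lipschitz markets if and only if the effective width
$\rho=d\min\{1,\sqrt{\lambda/h}\}$ satisfies $h\ll\rho\ll1$. If $\rho\ll h$,
then in markets with an affine short rate and constant excess returns and
volatilities, the learned value converges to that of the \emph{unreflected}
model, even without the bound on the integrand. If $\lambda>0$ and $d$ are held
fixed, the learned value has a nonvanishing bias in a suitable one-stock market.
For fixed $\lambda>0$ and $d\asymp h^{1/3}$, the mean-square error is $O(h)$,
and no choice of parameters has a better worst-case order.
\end{abstract}

\section{Introduction}

In continuous-time mean--variance portfolio selection with random coefficients
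and a cone constraint, the efficient frontier and the optimal feedback are read
off from two extended stochastic Riccati equations (ESREs); see Hu and Zhou
\cite{HuZhou}. Huang, Shao, and Zhang \cite{HSZ} drive the coefficients by a
reflected factor and identify the logarithm of each Riccati solution with the
unique viscosity solution of a semilinear Neumann problem. To compute it, they
add three devices to the deep backward stochastic differential equation (BSDE)
method of E, Han, and Jentzen \cite{EHJ}. A compensation term in the recursion
for the value accounts for the numerical reflection. A correction layer damps
the normal component of the network output within a distance $d$ of the
boundary. A penalty of weight $\lambda$ charges for the size of that correction.
They report small terminal losses with $25$ factors and name error estimates as
a problem for future work. We prove such estimates and find the exact range of
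parameters in which convergence is possible.

On the whole space, the terminal loss of the deep BSDE method controls its error
under Lipschitz and weak coupling assumptions. Estimates of this kind are due to
Bender and Steiner \cite{BS} and Han and Long \cite{HL}; see \cite{RSZ,BF} for
extensions, and \cite{AAO} for numerical evidence of failure under strong
coupling. W\"urschmidt \cite{Wu} obtains rates for the loss when the forward
process is stopped at the boundary, and Hu and Zou \cite{HuZou} treat reflection
of the backward component at an obstacle. Boussange et al.~\cite{Bou} use
reflected paths in learning algorithms for Neumann problems. We know of no
earlier convergence theorem or counterexample for the boundary treatment of
\cite{HSZ}.

Two known observations lie behind our lower threshold. The first is that trading
in a reflected asset permits arbitrage at the boundary; see Buckner, Dowd, and
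Hulley \cite{BDH}. The compensation term turns the recursion into the gains
process of such trading, so the recursion itself no longer contains the boundary
condition. The second is that discrete hedging with step $h$ leaves a
mean-square error of order $h$ times the squared Hessian of the value function;
see Bertsimas, Kogan, and Lo \cite{BKL}. The closest work in this direction is
that of Park and Tu \cite{PT}, who show that the Hessian term biases one-step
BSDE losses, where it has the same order as the PDE residual. For a terminal
loss the term vanishes as $h\to0$. We show that it can nevertheless decide which
boundary condition is learned. Heuristically, a thin wall charges about
\begin{equation}\label{eq:rho}
\rho:=d\,\min\bigl\{1,\sqrt{\lambda/h}\bigr\}
\end{equation}
for a unit violation of the Neumann condition. When $\rho\ll h$, it is cheaper
to violate that condition than to pay for curvature.

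We obtain three results. They concern a nondegenerate reflected
Ornstein--Uhlenbeck factor started inside a ball, a uniform grid, and
near-minimizers of the exact population loss over Markovian integrands with a
fixed bound. First, the solver converges whenever $h\ll\rho\ll1$
(Theorem~\ref{thm:conv}). This includes walls much thinner than the length
$\sqrt h$ of one step. Second, in affine markets a terminal loss $o(h)$ forces
the learned value to approach the value of the model \emph{without} reflection,
and the minimizers have such a loss when $\rho\ll h$. Convergence also fails, in
a suitable market, whenever $\rho=O(h)$ (Theorem~\ref{thm:thin}). This second
result needs no bound on the integrand. Third, if $\rho$ stays away from zero,
as it does when the grid is refined with $\lambda>0$ and $d$ fixed, then the
learned value is biased in a suitable market (Theorem~\ref{thm:thick}). Together
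these give a necessary and sufficient condition for consistency
(Theorem~\ref{thm:main}).

Section~2 describes the market and the solver and states the characterization.
Section~3 collects estimates for the reflected chain and the loss. Section~4
proves convergence inside the window, and Section~5 constructs the examples on
either side of it. Section~6 discusses the scope of the results. Appendices
\ref{app:reg} and \ref{app:chain} contain the proofs of regularity and of the
estimates for the chain.

\section{Problem Formulation}

Let $W$ be an $n$-dimensional Brownian motion, $n\ge1$, with augmented
filtration $(\mathcal F_t)_{t\in[0,T]}$. We write $^*$ for transposition, $\be$
for the first coordinate vector, and $\ball(v,a)$ for the ball with center $v$
and radius $a$. Set
\[
\D=\{v\in\R^n:|v|<R\},\qquad \delta(v)=R-|v|,\qquad
\vec n(v)=v/|v|,\quad \vec n(0)=0 .
\]

\subsection{The Market and the Neumann Problem}

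The factor is the diffusion with drift $b(v)=\beta_0(\alpha_0-v)$ and constant
diffusion matrix $\sigma_0$, started at $v_0$ and normally reflected in $\oD$.
It is fixed throughout, as is $T$.

\begin{assumption}\label{ass}
The matrix $\sigma_0\in\R^{n\times n}$ is invertible and $v_0\in\D$. The short
rate $r$, the excess return $\widetilde\mu\in\R^m$, and the volatility
$\sigma\in\R^{m\times n}$ are Lipschitz functions on $[0,T]\times\oD$, and
$\sigma\sigma^*$ is uniformly positive definite. The constraint set
$\Gamma\subset\R^m$ is a nonempty closed cone.
\end{assumption}

The logarithms of the two ESRE solutions $P_\pm$ solve BSDEs with generators
\[
\cH(t,v,z)=2r+\inf_{\pi\in\Gamma}
\bigl\{|\sigma^*\pi|^2\pm2\ip{\widetilde\mu+\sigma z}{\pi}\bigr\}+\tfrac12|z|^2 .
\]
A \emph{market} means data as in Assumption~\ref{ass} together with a choice of
sign. Changing the sign amounts to replacing $\Gamma$ by $-\Gamma$. By
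\cite[Proposition~1]{HSZ}, $|\cH|\le C(1+|z|^2)$ and
\begin{equation}\label{eq:H}
\begin{aligned}
|\cH(t,v,z)-\cH(t',v',z')|\le{}&C(1+|z|^2+|z'|^2)(|t-t'|+|v-v'|)\\
&+C(1+|z|+|z'|)|z-z'| .
\end{aligned}
\end{equation}
Put $\cG(t,v,p)=\cH(t,v,\sigma_0^*p)+\ip{b(v)}{p}$. It is proved in
\cite[Section~3.3]{HSZ} that $\log P_\pm(0)=u(0,v_0)$, where $u$ is the unique
bounded continuous viscosity solution of
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
\partial_tu+\tfrac12\Tr(\sigma_0\sigma_0^*D^2u)+\cG(t,v,\nabla u)&=0
&&\text{in }[0,T)\times\D,\\
\ip{\nabla u}{\vec n}&=0&&\text{on }[0,T)\times\partial\D,\\
u(T,\cdot)&=0&&\text{on }\oD .
\end{aligned}\right.
\end{equation}
The following fact is of a standard kind. A proof is in Appendix~\ref{app:reg}.

\begin{proposition}\label{prop:reg}
For some $\alpha\in(0,1)$, $u\in C^{1+\alpha/2,2+\alpha}([0,T]\times\oD)$.
\end{proposition}

In particular, $|\ip{\nabla u(t,v)}{\vec n(v)}|\le C\delta(v)$. Our examples use
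the equation for $P_-$ with one stock, no short selling, $\sigma=\be^*$, and a
constant excess return $\theta>0$. Its generator is
\begin{equation}\label{eq:onestock}
\cH(t,v,z)=2r(t,v)+g_\theta(z),\qquad
g_\theta(z)=\tfrac12|z|^2-\bigl((\theta+\ip z\be)^+\bigr)^2 .
\end{equation}

\subsection{The Solver}

We recall the scheme of \cite[Sections~4.1--4.2]{HSZ}, where $\lambda$ and $d$
are called $\lambda_{\rm wall}$ and $d_{\rm th}$. Let $h=T/N$, $t_i=ih$,
$\Delta W_i=W_{t_{i+1}}-W_{t_i}$, and $\E_i=\E[\,\cdot\mid\mathcal F_{t_i}]$.
Sums over time indices are always restricted to $0\le i<N$.

Set $V_0=v_0$ and $\Delta_i=b(V_i)h+\sigma_0\Delta W_i$. Off the event
$\cX_i=\{V_i+\Delta_i\notin\oD\}$, put $V_{i+1}=V_i+\Delta_i$. On $\cX_i$, let
$\bc=V_i+s\Delta_i$ be the last point of the step that lies in $\oD$, and let
$\bw=(1-s)\Delta_i$. Then $V_{i+1}$ is the projection onto $\oD$ of
\begin{equation}\label{eq:mirror}
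\bc+\bw-2\ip{\bw}{\vec n(\bc)}\vec n(\bc).
\end{equation}
Write $\Delta\xi_i=V_{i+1}-V_i-\Delta_i$.

A \emph{control} consists of $Y_0\in\R$ and bounded Borel maps
$Z_i^{\rm raw}:\oD\to\R^n$. Given $d\in(0,R)$, set
$\omega=((1-\delta/d)^+)^3$ and
\[
\Delta Z_i=\omega\,\ip{Z_i^{\rm raw}}{\sigma_0^{-1}\vec n}\,\sigma_0^*\vec n,
\qquad Z_i=Z_i^{\rm raw}-\Delta Z_i,\qquad
p_i=(\sigma_0^*)^{-1}Z_i,\qquad p_i^\perp=\ip{p_i}{\vec n}.
\]
These functions are evaluated at $V_i$ unless stated otherwise. The recursion is
\begin{equation}\label{eq:Y}
\begin{aligned}
Y_{i+1}&=Y_i-h\cH(t_i,V_i,Z_i)+\ip{Z_i}{\Delta W_i}+\ip{p_i}{\Delta\xi_i}\\
&=Y_i-h\cG(t_i,V_i,p_i)+\ip{p_i}{V_{i+1}-V_i},
\end{aligned}
\end{equation}
and, for $\lambda\ge0$, the loss is
\[
\Loss=\E Y_N^2+\Pen,\qquad \Pen=\lambda\sum_i\E|\Delta Z_i|^2 .
\]
The expectations and the infimum in $\cH$ are taken to be exact. With
$p_i^\circ=\nabla u(t_i,\cdot)$ and $Z_i^\circ=\sigma_0^*p_i^\circ$, the error
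of a control is
\[
\Err=\max_{0\le i\le N}\E|Y_i-u(t_i,V_i)|^2+h\sum_i\E|Z_i-Z_i^\circ|^2 .
\]

\begin{definition}
For $M\in(0,\infty]$, let $\cC_M$ be the set of controls with $|Z_i|\le M$ on
$\oD$ for all $i$. The bound $M$ is \emph{admissible} if
$\|\sigma_0^*\nabla u\|_\infty\le M<\infty$. A \emph{tuning} is a sequence
$(\lambda,d)=(\lambda_N,d_N)$ in $[0,\infty)\times(0,R)$. A sequence of controls
in $\cC_M$, one for each $N$, is \emph{$M$-trained} if
$\Loss\le\inf_{\cC_M}\Loss+o(h)$.
\end{definition}

\begin{remark}
Trained sequences can be formed from any class of networks that is dense in
$C(\oD;\R^n)$. Indeed, for fixed $N$ the loss is continuous under bounded
convergence almost everywhere with respect to the laws of the $V_i$. One
approximates $Z_i^{\rm raw}$ in this sense by continuous maps, multiplies them
by $\min\{1,M'/|Z_i|\}$ with $M'\uparrow M$, and then approximates uniformly.
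\end{remark}

\subsection{The Consistency Window}

\begin{theorem}\label{thm:main}
Fix a factor as in Assumption~\ref{ass} and a tuning, and define $\rho$ by
\eqref{eq:rho}. The following statements are equivalent as $N\to\infty$.
\begin{itemize}
\item[(a)] $\rho\to0$ and $\rho/h\to\infty$.
\item[(b)] For every market and every admissible $M$, every $M$-trained sequence
satisfies $\Err\to0$.
\item[(c)] For every market of the form \eqref{eq:onestock} and every admissible
$M$, some $M$-trained sequence satisfies $Y_0\to u(0,v_0)$.
\end{itemize}
In particular, for fixed $d$ the condition is $h^3\ll\lambda\ll h$, and for
fixed $\lambda>0$ it is $h\ll d\ll1$.
\end{theorem}

The proof is completed at the end of Section~5. Unless stated otherwise, the
constants $c,C>0$ may depend on the factor, $T$, the market, and $M$. They never
depend on $N$, $\lambda$, $d$, or the control. We write $c_K,C_K$ when they also
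depend on a parameter $K$. All estimates are for sufficiently large $N$, and all
asymptotic statements remain true along subsequences.

\section{The Reflected Chain and the Structure of the Loss}

\subsection{Estimates for the Chain}

Fix $c_0>0$ so small that, given $V_i=v$, the density of $v+\Delta_i$ at $y$ is
at most $Ch^{-n/2}e^{-4c_0|y-v|^2/h}$. Put
\[
k(v)=e^{-c_0\delta(v)^2/h},\qquad \Sigma=\sqrt h\sum_ik(V_i).
\]
The projection onto $\oD$ is a contraction, and $\delta(V_i)\le|\Delta_i|$ on
$\cX_i$. Hence
\begin{equation}\label{eq:exit}
|V_{i+1}-V_i|\le|\Delta_i|,\qquad
\E_i\bigl[|\Delta_i|^j\one_{\cX_i}\bigr]\le Ch^{j/2}k(V_i),\quad j=0,1,2.
\end{equation}
Since $\ip\bc\bw\ge0$, the point \eqref{eq:mirror} lies within $|\bw|^2/(2R)$ of
$\oD$. Also $|\vec n(\bc)-\vec n(V_i)|\le2|\Delta_i|/R$. Thus, for $q\in\R^n$,
\begin{equation}\label{eq:dir}
|\ip q{\Delta\xi_i}|\le
C\bigl(|\ip q{\vec n(V_i)}|\,|\Delta_i|+|q|\,|\Delta_i|^2\bigr)\one_{\cX_i}.
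\end{equation}
Keeping only the steps that are not reflected, we get, for $K\ge1$,
\begin{equation}\label{eq:minor}
\PP(V_{i+1}\in\mathrm dy\mid V_i=v)\ge c_Kh^{-n/2}\,\mathrm dy
\qquad\text{on }\oD\cap\ball(v,K\sqrt h).
\end{equation}
The set $\oD\cap\ball(v,2\sqrt h)$ contains a ball of radius $\sqrt h$. So the
conditional covariance matrix of $V_{i+1}$ lies between $chI_n$ and $ChI_n$.

The next lemma is proved in Appendix~\ref{app:chain}. Bounds like (ii) are
familiar for other reflection schemes; see Bossy, Gobet, and Talay \cite{BGT}.
We also need (i) for layers thinner than $h$.

\begin{lemma}\label{lem:chain}
With constants depending only on the factor and $T$, the following hold.
\begin{itemize}
\item[(i)] $h\,\E_j\sum_{i>j}\one_{\{\delta(V_i)\le x\}}\le C(x+h^{5/4})$ for
all $j$ and all $x>0$.
\item[(ii)] $\sqrt h\,\E_j\sum_{i\ge j}k(V_i)^{1/2}\le C$ for all $j$, and
$\E e^{c\Sigma}\le C$.
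\item[(iii)] $h\sum_{t_i\le\tau}\PP(\delta(V_i)\le x)\le
C(e^{-c/\tau}x+h^{5/4})$ for $0<\tau\le T$ and $0<x\le\delta(v_0)/4$.
\item[(iv)] There is $c_1\in(0,1]$ with $2c_1\sqrt T\le\delta(v_0)/2$ such that
$\PP(V_i\in\mathrm dy)\ge ct_i^{-n/2}\mathrm dy$ on
$\ball(v_0,2c_1\sqrt{t_i})$ for $1\le i\le N$.
\end{itemize}
\end{lemma}

\subsection{Decomposition of the Terminal Loss}

The increments in \eqref{eq:Y} do not depend on $Y_i$. For any control we may
therefore use the transition kernel of the chain to define, for all $v\in\oD$,
\begin{align*}
U_i(v)&=\E[Y_i-Y_N\mid V_i=v],\\
\Lambda_{i,v}(y)&=U_i(v)-h\cG(t_i,v,p_i(v))+\ip{p_i(v)}{y-v},\\
S_i(v)&=\E\bigl[|U_{i+1}(V_{i+1})-\Lambda_{i,v}(V_{i+1})|^2\mid V_i=v\bigr].
\end{align*}
The martingale $\E_iY_N=Y_i-U_i(V_i)$ has increments
$\Lambda_{i,V_i}(V_{i+1})-U_{i+1}(V_{i+1})$, so
\begin{equation}\label{eq:var}
\E Y_N^2=|Y_0-U_0(v_0)|^2+\sum_i\E S_i(V_i).
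\end{equation}
Thus the terminal loss measures how far the $U_i$ are from affine functions at
scale $\sqrt h$.

\begin{lemma}\label{lem:overlap}
If $v,v'\in\oD$ and $|v-v'|\le K\sqrt h$, then for every $y\in\R^n$,
\[
|\Lambda_{i,v}(y)-\Lambda_{i,v'}(y)|^2\le
C_K\bigl(1+|y-v|^2/h\bigr)\bigl(S_i(v)+S_i(v')\bigr).
\]
In particular, $h|p_i(v)-p_i(v')|^2\le C_K(S_i(v)+S_i(v'))$. The constant does
not depend on the market or on $M$.
\end{lemma}

\begin{proof}
Take a ball of radius $\sqrt h$ in $\oD\cap\ball(v,2\sqrt h)$. By
\eqref{eq:minor}, the averages of $|U_{i+1}-\Lambda_{i,v}|^2$ and
$|U_{i+1}-\Lambda_{i,v'}|^2$ over it are at most $C_KS_i(v)$ and $C_KS_i(v')$.
The mean square of an affine function on this ball controls the square of its
value at the center and $h$ times the square of its slope.
\end{proof}

\subsection{The Penalty}

The correction layer multiplies the normal component of
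$(\sigma_0^*)^{-1}Z_i^{\rm raw}$ by $1-\omega$ and preserves the tangential
components. It is therefore invertible in $\D$, and
\begin{equation}\label{eq:layer}
(1-\omega)|\Delta Z_i|=\omega\,|\sigma_0^*\vec n|\,|p_i^\perp|,
\qquad \delta/d\le1-\omega\le3\delta/d\quad\text{for }\delta\le d .
\end{equation}
In particular,
\begin{equation}\label{eq:coercive}
|p_i^\perp|\le C(\delta/d)|\Delta Z_i|\qquad\text{on }\{\delta\le d/2\}.
\end{equation}
Let $\nu=\sigma_0^{-1}\vec n/|\sigma_0^{-1}\vec n|$ for $v\ne0$, so that
$p_i^\perp=|\sigma_0^{-1}\vec n|\ip{Z_i}\nu$.

Given bounded Borel fields $\widehat Z_i=\sigma_0^*\widehat p_i$ and
$\varrho\in(0,R)$ with $\varrho\ge\rho$, define their \emph{cut at $\varrho$} by
\[
Z_i=\widehat Z_i-\one_{\{\delta\le\varrho\}}\ip{\widehat Z_i}{\nu}\nu .
\]
Then $|Z_i|\le|\widehat Z_i|$. The cut comes from a bounded raw output: take
$Z_i^{\rm raw}=Z_i$ where $\delta\le\varrho$, and invert the layer elsewhere.
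Its penalty satisfies
\begin{equation}\label{eq:cut}
\Pen\le C\rho^2h\sum_i
\E\Bigl[\delta(V_i)^{-2}\ip{\widehat p_i}{\vec n}^2
\one_{\{\varrho<\delta(V_i)<d\}}\Bigr].
\end{equation}
If $\lambda\le h$, this follows from \eqref{eq:layer} and $\lambda d^2=\rho^2h$.
If $\lambda>h$, then $\varrho\ge d$ and both sides vanish.

\section{Convergence inside the Window}

Let $\Psi(x)=x\log(e+1/x)$ and $\Psi(0)=0$. This function is increasing and
subadditive.

\begin{theorem}\label{thm:conv}
Fix a market and an admissible $M$, and let $\lambda>0$.
\begin{itemize}
\item[(i)] Every control in $\cC_M$ satisfies
\[
\Err\le C\Bigl(h+\E Y_N^2+\Psi\Bigl(\frac{h^{3/2}\Pen}{\lambda d^2}\Bigr)
+e^{-cd^2/h}\Bigr).
\]
\item[(ii)] $\inf_{\cC_M}\Loss\le C(h+\rho^2d)$.
\item[(iii)] If $\rho\to0$ and $\rho/h\to\infty$, every $M$-trained sequence has
$\Err\to0$. If $\lambda$ is fixed and $d\asymp h^{1/3}$, then $\Err=O(h)$.
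\end{itemize}
\end{theorem}

The quantity to be controlled is the boundary flux
\[
\Phi=\sqrt h\sum_i\E\bigl[k(V_i)|p_i^\perp|^2\bigr].
\]
Apart from this term, the next proposition uses the usual discrete energy
argument \cite{BS,HL}.

\begin{proposition}\label{prop:stab}
For admissible $M$, every control in $\cC_M$ satisfies
$\Err\le C(h+\E Y_N^2+\Psi(\Phi))$.
\end{proposition}

\begin{proof}
Put $y_i=Y_i-u(t_i,V_i)$, $q_i=p_i-p_i^\circ$, and
$f_i=\cH(t_i,V_i,Z_i)-\cH(t_i,V_i,Z_i^\circ)$. Then $|f_i|\le C|q_i|$ and
\begin{equation}\label{eq:err}
y_{i+1}-y_i=-hf_i+\ip{q_i}{V_{i+1}-\E_iV_{i+1}}
+\ip{q_i}{\E_i\Delta\xi_i}-\mathfrak r_i,
\end{equation}
where
\[
\mathfrak r_i=u(t_{i+1},V_{i+1})-u(t_i,V_i)+h\cG(t_i,V_i,p_i^\circ)
-\ip{p_i^\circ}{V_{i+1}-V_i}.
\]

\step{Step 1. The residual.}
Extend $u$ to $[0,T]\times\R^n$ within the class of Proposition~\ref{prop:reg}.
Then $\partial_tu$ and $D^2u$ are bounded, and $\nabla u$ is $\frac12$-H\"older
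in time. Taylor's formula gives $\E_i\mathfrak r_i^2\le Ch^2$. Replacing
$V_{i+1}$ by $V_i+\Delta_i$ changes $\mathfrak r_i$ by at most
$C(\sqrt h+|\Delta_i|)|\Delta_i|\one_{\cX_i}$. After this replacement, It\^o's
formula along $X_s=V_i+b(V_i)(s-t_i)+\sigma_0(W_s-W_{t_i})$ gives the
conditional mean
\[
\E_i\int_{t_i}^{t_{i+1}}\Bigl\{
\bigl(\partial_tu+\tfrac12\Tr(\sigma_0\sigma_0^*D^2u)\bigr)(s,X_s)
+\cG(t_i,V_i,p_i^\circ)+\ip{b(V_i)}{\nabla u(s,X_s)-p_i^\circ}\Bigr\}\mathrm ds .
\]
The integrand is bounded. By \eqref{eq:pde} and \eqref{eq:H}, it is
$O(\sqrt h+|X_s-V_i|)$ when $X_s\in\oD$. The event $X_s\notin\oD$ has
conditional probability at most $Ck(V_i)$. Hence
$|\E_i\mathfrak r_i|\le C(h^{3/2}+hk(V_i))$. Separating the martingale part and
using Lemma~\ref{lem:chain}(ii), we obtain
\begin{equation}\label{eq:res}
\max_j\E\Bigl|\sum_{i<j}\mathfrak r_i\Bigr|^2\le Ch(1+\E\Sigma^2)\le Ch .
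\end{equation}

\step{Step 2. The boundary drift.}
Let $\mathcal B=\sum_i|\ip{q_i}{\E_i\Delta\xi_i}|$. On $\cX_i$ we have
$|\ip{p_i^\circ}{\vec n}|\le C\delta(V_i)\le C|\Delta_i|$. So \eqref{eq:dir} and
\eqref{eq:exit} give
\[
\mathcal B\le C\sqrt h\,\Sigma+C\sqrt h\sum_ik(V_i)|p_i^\perp| .
\]
Use the Cauchy--Schwarz inequality on $\{\Sigma\le x\}$ and the bound
$|p_i^\perp|\le C$ on $\{\Sigma>x\}$. This yields
$\E\mathcal B^2\le C(h+x\Phi+e^{-cx})$ for all $x>0$. Optimizing in $x$,
\begin{equation}\label{eq:B}
\E\mathcal B^2\le C(h+\Psi(\Phi)).
\end{equation}

\step{Step 3. The energy estimate.}
Set $\widetilde y_j=y_j-\sum_{i<j}(\ip{q_i}{\E_i\Delta\xi_i}-\mathfrak r_i)$. By
\eqref{eq:err} and the lower bound on the conditional covariance,
\[
\E\widetilde y_{i+1}^{\,2}\ge\E(\widetilde y_i-hf_i)^2+ch\E|q_i|^2
\ge(1-Ch)\E\widetilde y_i^{\,2}+\tfrac c2h\E|q_i|^2 .
\]
Gronwall's lemma gives
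$\max_i\E\widetilde y_i^{\,2}+h\sum_i\E|q_i|^2\le C\E\widetilde y_N^{\,2}$.
Since $y_N=Y_N$, the result follows from \eqref{eq:res} and \eqref{eq:B}.
\end{proof}

The flux is carried by a layer of width $\sqrt h$. When $\rho\ll\sqrt h$, the
penalty is effective only in a small part of this layer. The second estimate
below uses the terminal loss to carry the constraint from that part to the rest.

\begin{proposition}\label{prop:flux}
Let $M<\infty$ and $\lambda>0$, and put $\varrho=\min\{\rho/2,\sqrt h\}$. Every
control in $\cC_M$ satisfies, for each fixed $K\ge1$,
\begin{align}
\Phi&\le C\frac{h^{3/2}\Pen}{\lambda d^2}+Ce^{-cd^2/h},\label{eq:F1}\\
\Phi&\le C_K\Bigl(\frac{\Loss}{\varrho}+\sqrt h\Bigr)+Ce^{-cK^2}.\label{eq:F2}
\end{align}
\end{proposition}

\begin{proof}
On $\{\delta\le d/2\}$, use \eqref{eq:coercive} and $k\delta^2\le Ch$. On
$\{\delta>d/2\}$, use $k\le e^{-cd^2/h}k^{1/2}$ and Lemma~\ref{lem:chain}(ii).
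This proves \eqref{eq:F1}.

For \eqref{eq:F2}, the term $i=0$ contributes at most $C\sqrt h$. For $i\ge1$,
let
\[
G_i=\{\delta(V_i)\le K\sqrt h,\ |\Delta_{i-1}|\le K\sqrt h\}.
\]
Since $k(V_i)\le k(V_{i-1})^{1/2}e^{c_0|\Delta_{i-1}|^2/h}$,
\[
\E[k(V_i)\one_{G_i^c}]\le Ce^{-cK^2}\E\bigl[k(V_i)^{1/2}+k(V_{i-1})^{1/2}\bigr].
\]
By Lemma~\ref{lem:chain}(ii), the events $G_i^c$ contribute at most $Ce^{-cK^2}$
to $\Phi$.

On $G_i$ we have $\delta(V_{i-1})\le2K\sqrt h$. Therefore the set
\[
\mathcal S=\{v'\in\oD:\delta(v')\le\varrho,\ |v'-V_{i-1}|\le4K\sqrt h\}
\]
has volume at least $c\varrho h^{(n-1)/2}$. By \eqref{eq:minor}, the transition
kernel from $V_{i-1}$ gives it mass at least $c_K\varrho/\sqrt h$. For
$v'\in\mathcal S$ we have $|v'-V_i|\le5K\sqrt h$ and
$|\vec n(v')-\vec n(V_i)|\le C_K\sqrt h$. Lemma~\ref{lem:overlap} then gives
\[
|p_i^\perp(V_i)|^2\le C_K\bigl(|p_i^\perp(v')|^2+h^{-1}S_i(v')
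+h^{-1}S_i(V_i)+h\bigr).
\]
Average over $v'\in\mathcal S$ with respect to that kernel and take
expectations. As $\varrho\le\sqrt h$,
\[
\E\bigl[|p_i^\perp|^2\one_{G_i}\bigr]\le C_K\frac{\sqrt h}{\varrho}\,
\E\bigl[|p_i^\perp|^2\one_{\{\delta(V_i)\le\varrho\}}+h^{-1}S_i(V_i)\bigr]+C_Kh .
\]
By \eqref{eq:coercive} and $h\varrho^2\le\lambda d^2$, we have
$h|p_i^\perp|^2\one_{\{\delta\le\varrho\}}\le C\lambda|\Delta Z_i|^2$. Multiply
the last display by $\sqrt h$, sum over $i$, and use \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Part (i) follows from Proposition~\ref{prop:stab} and \eqref{eq:F1}.

For (ii), take $Y_0=u(0,v_0)$ and the cut of $Z_i^\circ$ at $\rho$. Then
$|q_i|\le C\delta(V_i)\one_{\{\delta(V_i)\le\rho\}}$. In particular
$|q_i|\le C|\Delta_i|$ on $\cX_i$, so $\mathcal B\le C\sqrt h\,\Sigma$. Sum
\eqref{eq:err}, and use \eqref{eq:res}, \eqref{eq:cut}, and
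Lemma~\ref{lem:chain}(i):
\[
\Loss\le Ch+C\rho^2h\sum_i\PP(\delta(V_i)\le d)\le C(h+\rho^2d).
\]

For (iii), part (ii) shows that $\Loss\to0$, so it suffices to prove
$\Phi\to0$. By passing to subsequences, we may assume that $\rho/\sqrt h$ is
bounded or tends to infinity. In the first case $\Loss=O(h)$ and
$h/\varrho\to0$. We let $N\to\infty$ and then $K\to\infty$ in \eqref{eq:F2}. In
the second case $\Loss=O(\rho^2)$. Since $\lambda d^2\ge h\rho^2$ and
$d\ge\rho$, \eqref{eq:F1} gives $\Phi=O(\sqrt h+e^{-c\rho^2/h})\to0$.

Finally, if $\lambda$ is fixed and $d\asymp h^{1/3}$, then $\Loss=O(h)$ and the
argument of $\Psi$ in (i) is $O(h^{11/6})$.
\end{proof}

\section{Failure outside the Window}

\subsection{Thin Walls and the Unreflected Model}

Call a market \emph{affine} if $\widetilde\mu$ and $\sigma$ are constant and
$r(t,v)=r_0(t)+\ip{r_1(t)}{v-v_0}$. This is a reflected short rate model of
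Vasicek type, with an arbitrary cone and either sign. Here
\[
\cG(t,v,p)=\cG(t,v_0,p)+\ip{2r_1(t)-\beta_0^*p}{v-v_0}.
\]
The equation in \eqref{eq:pde}, posed on $\R^n$ without a boundary condition,
has the solution $\uf(t,v)=A(t)+\ip{B(t)}{v-v_0}$, where
\begin{equation}\label{eq:ode}
-B'=2r_1-\beta_0^*B,\qquad -A'=\cG(t,v_0,B),\qquad A(T)=0,\quad B(T)=0 .
\end{equation}
Thus $e^{\uf}$, evaluated along the unreflected Ornstein--Uhlenbeck process,
solves the ESRE of the unreflected model. Put $\kappa=1+\max_t|B(t)|$ and
$M_{\rm free}=\max_t|\sigma_0^*B(t)|$.

\begin{theorem}\label{thm:thin}
\leavevmode
\begin{itemize}
\item[(i)] In an affine market, every control in $\cC_\infty$ with
$\E Y_N^2\le h$ satisfies
\[
|Y_0-\uf(0,v_0)|\le C\kappa^2\sqrt{\E Y_N^2/h}+C'h .
\]
Here $C$ does not depend on $r$, while $C'$ and the required size of $N$ may.
\item[(ii)] In an affine market, if $\rho/h\to0$ and
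$M\in(M_{\rm free},\infty]$, then every $M$-trained sequence satisfies
$Y_0\to\uf(0,v_0)$.
\item[(iii)] For every $K\in[0,\infty)$ there is an affine market of the form
\eqref{eq:onestock} with the following property. If $\limsup\rho/h\le K$ and
$M\in(M_{\rm free},\infty]$, then every $M$-trained sequence satisfies
$\limsup Y_0\le u(0,v_0)-1$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof, $c$ and $C$ do not depend on $r$ or $M$. Note that
$\cG(t,v,p)-\cG(t,v,p')$ does not involve $r$. Let $A_N=0$, $B_N=0$, and
\begin{equation}\label{eq:euler}
A_i=A_{i+1}+h\cG(t_i,v_0,B_{i+1}),\qquad
B_i=B_{i+1}+h\bigl(2r_1(t_i)-\beta_0^*B_{i+1}\bigr).
\end{equation}
This is an Euler scheme for \eqref{eq:ode}, so
$|A_i-A(t_i)|+|B_i-B(t_i)|\le C'h$. In particular $|B_i|\le\kappa$ for large
$N$. Steps 1--3 prove (i). In them we write $\eta^2=\E Y_N^2/h\le1$.

\step{Step 1. Approximation by one affine function.}
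For $i\ge1$, let $R_i=c_1\sqrt{t_i}$ and $O_i=\ball(v_0,2R_i)$. Then
$c\sqrt h\le R_i\le C$ and $R_{i+1}\le2R_i$. Let $\|\cdot\|_i$ be the $L^2$ norm
for the uniform probability measure on $O_i$, and put
$\gamma_i=h^{-1}\|S_i^{1/2}\|_i$. By Lemma~\ref{lem:chain}(iv) and
\eqref{eq:var},
\begin{equation}\label{eq:gamma}
h\sum_{i\ge1}\gamma_i^2\le C\eta^2 .
\end{equation}
For $y,v\in O_i$ with $|y-v|\le\sqrt h$, Lemma~\ref{lem:overlap} gives
\[
|U_{i+1}(y)-\Lambda_{i,y}(y)|^2\le2|U_{i+1}(y)-\Lambda_{i,v}(y)|^2
+C(S_i(v)+S_i(y)).
\]
For each $y$, these $v$ fill a set of volume at least $ch^{n/2}$. Integrate over
all such pairs and use \eqref{eq:minor}. By the definition of
$\Lambda_{i,y}(y)$, we get
\begin{equation}\label{eq:time}
\bigl\|U_i-U_{i+1}-h\cG(t_i,\cdot,p_i(\cdot))\bigr\|_i\le Ch\gamma_i .
\end{equation}

Next we use the standard chaining proof of the Poincar\'e inequality. Let $X,X'$
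be independent and uniform on $O_i$. Divide the segment between them into
$\lceil4R_i/\sqrt h\rceil$ equal parts. Each division point has density at most
$2^n/|O_i|$, as one sees by conditioning on the farther endpoint. Apply
Lemma~\ref{lem:overlap} to consecutive points and use Minkowski's inequality:
\[
\Bigl(\E\sup_{O_i}|\Lambda_{i,X}-\Lambda_{i,X'}|^2\Bigr)^{1/2}
\le C\frac{R_i}{\sqrt h}\cdot\frac{R_i}{\sqrt h}\cdot h\gamma_i=CR_i^2\gamma_i .
\]
By Jensen's inequality, the same bound holds with $\Lambda_{i,X'}$ replaced by
the affine function $\overline\Lambda_i=\E\Lambda_{i,X'}$. Combining this with
\eqref{eq:time} and $h\le CR_i^2$,
\begin{equation}\label{eq:space}
\|U_{i+1}-\overline\Lambda_i\|_i+R_i\|p_i-\nabla\overline\Lambda_i\|_i
\le CR_i^2\gamma_i .
\end{equation}

\step{Step 2. Evolution of the affine part.}
Take a smooth radial function $\chi$ supported in the unit ball with
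$\int\chi=1$. Set
\[
\chi_i(v)=R_i^{-n}\chi\Bigl(\frac{v-v_0}{R_i}\Bigr),\qquad
\widehat A_i=\int U_i\chi_i,\qquad \widehat B_i=-\int U_i\nabla\chi_i .
\]
Applied to an affine function, these two functionals return its value at $v_0$
and its slope, for every $i$. Both $\chi_i$ and $\chi_{i+1}$ are supported in
$O_i$, and
\[
|\chi_{i+1}-\chi_i|+R_i|\nabla\chi_{i+1}-\nabla\chi_i|\le ChR_i^{-n-2}.
\]
Subtracting $\overline\Lambda_i$ from $U_{i+1}$ and using \eqref{eq:space}, we
find
\[
\Bigl|\int U_{i+1}\chi_i-\widehat A_{i+1}\Bigr|
+R_i\Bigl|\int U_{i+1}\nabla\chi_i+\widehat B_{i+1}\Bigr|\le Ch\gamma_i,
\qquad |\widehat B_{i+1}-\nabla\overline\Lambda_i|\le CR_i\gamma_i .
\]
Hence $\|p_i-\widehat B_{i+1}\|_i\le CR_i\gamma_i$. By \eqref{eq:H}, the average
over $O_i$ of $|\cG(t_i,\cdot,p_i)-\cG(t_i,\cdot,\widehat B_{i+1})|$ is at most
$C(1+|\widehat B_{i+1}|)R_i\gamma_i+CR_i^2\gamma_i^2$. Testing \eqref{eq:time}
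against $\chi_i$ and $\nabla\chi_i$ therefore gives
\begin{multline}\label{eq:moments}
\bigl|\widehat A_i-\widehat A_{i+1}-h\cG(t_i,v_0,\widehat B_{i+1})\bigr|
+R_i\bigl|\widehat B_i-\widehat B_{i+1}
-h(2r_1(t_i)-\beta_0^*\widehat B_{i+1})\bigr|\\
\le Ch\bigl(\gamma_i+R_i\gamma_i|\widehat B_{i+1}|+R_i^2\gamma_i^2\bigr).
\end{multline}
Let $D_i=|\widehat B_i-B_i|$. Then $D_N=0$, and comparison with \eqref{eq:euler}
yields
\[
D_i\le\bigl(1+Ch(1+\gamma_i)\bigr)D_{i+1}
+Ch\bigl(\gamma_i/R_i+\kappa\gamma_i+\gamma_i^2\bigr).
\]
By \eqref{eq:gamma} and the Cauchy--Schwarz inequality,
$h\sum_{j\ge1}\gamma_j\le C\eta$ and
$h\sum_{j\ge i}\gamma_j/R_j\le C\eta\sqrt{1+\log(N/i)}$. Gronwall's lemma gives
\[
D_i\le C\kappa\eta\sqrt{1+\log(N/i)},\qquad
h\sum_{i\ge1}D_i^2\le C\kappa^2\eta^2 .
\]
Returning to \eqref{eq:moments}, we conclude that
\[
|\widehat A_1-A_1|\le Ch\sum_{i\ge1}
\bigl[(\kappa+D_{i+1})(D_{i+1}+\gamma_i)+\gamma_i^2\bigr]\le C\kappa^2\eta .
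\]

\step{Step 3. The first time step.}
Since $R_1=c_1\sqrt h$, \eqref{eq:minor} and \eqref{eq:var} give
\[
|\widehat A_1-\Lambda_{0,v_0}(v_0)|+\sqrt h\,|\widehat B_1-p_0(v_0)|
\le CS_0(v_0)^{1/2}\le C\eta\sqrt h .
\]
Thus $|p_0(v_0)-B_1|\le C\kappa\eta\sqrt{1+\log N}$. Compare
$U_0(v_0)=\Lambda_{0,v_0}(v_0)+h\cG(0,v_0,p_0(v_0))$ with \eqref{eq:euler}. As
$h\log N$ is bounded, we get $|U_0(v_0)-A_0|\le C\kappa^2\eta$. Finally,
$|Y_0-U_0(v_0)|\le\eta\sqrt h$ by \eqref{eq:var}. This proves (i).

\step{Step 4. A control with small loss.}
Suppose that $\limsup\rho/h\le K$, that $M>M_{\rm free}$, and that $r_1$
vanishes on $(\tau,T]$. The last condition is empty for $\tau=T$. We claim that
\begin{equation}\label{eq:cheap}
\limsup_{N\to\infty}h^{-1}\inf_{\cC_M}\Loss\le C\kappa^2K(1+K)e^{-c/\tau}.
\end{equation}
If $Y_0=A_0$ and $p_i\equiv B_{i+1}$, then \eqref{eq:Y} and \eqref{eq:euler}
give $Y_i=A_i+\ip{B_i}{V_i-v_0}$ on every path, so $Y_N=0$. Keep $Y_0=A_0$, and
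cut the fields $\sigma_0^*B_{i+1}$ at $\varrho=\max\{\rho,h^2\}$. This is a
control in $\cC_M$ for large $N$. Since $B_{i+1}=0$ for $t_i\ge\tau$, it
satisfies, for large $N$,
\[
|Y_N|\le C\kappa\sum_i(\sqrt h+|\Delta_i|)I_i,\qquad
I_i=\one_{\{t_i\le\tau,\ \delta(V_i)\le\varrho\}} .
\]
By Lemma~\ref{lem:chain}(i), $\E_j\sum_{i\ge j}I_i\le C(1+K)$. Expand the square
of the sum, and condition the terms later than $i$ on $\mathcal F_{t_{i+1}}$.
With Lemma~\ref{lem:chain}(iii), this gives
\[
\E Y_N^2\le C\kappa^2(1+K)\,h\sum_i\E I_i
\le C\kappa^2(1+K)\bigl(e^{-c/\tau}\varrho+h^{5/4}\bigr).
\]
In \eqref{eq:cut}, the region $\delta>\delta(v_0)/8$ contributes at most
$C\kappa^2\rho^2$. Cover the rest by the layers
$2^l\varrho<\delta\le2^{l+1}\varrho$ and apply Lemma~\ref{lem:chain}(iii):
\[
\Pen\le C\kappa^2\Bigl(\rho^2+\sum_{l\ge0}4^{-l}
\bigl(e^{-c/\tau}2^l\varrho+h^{5/4}\bigr)\Bigr)
\le C\kappa^2\bigl(\rho^2+e^{-c/\tau}\varrho+h^{5/4}\bigr).
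\]
This proves \eqref{eq:cheap}. Taking $K=0$ and $\tau=T$ shows that a trained
sequence in (ii) has loss $o(h)$. So (ii) follows from (i).

\step{Step 5. The critical scale.}
Take $\theta=1$ in \eqref{eq:onestock}. For $0<\tau<\min\{1,T\}$, prescribe
\[
B(t)=\tau^{-2}\bigl((1-t/\tau)^+\bigr)^2(\sigma_0^*)^{-1}\be,\qquad
r_0=0,\qquad 2r_1=-B'+\beta_0^*B .
\]
Then $r$ is Lipschitz, $r_1$ vanishes on $(\tau,T]$, and $\kappa\le C\tau^{-2}$.
The maximum principle gives
\[
|u(0,v_0)|\le\int_0^T\sup_{\oD}|\cH(t,\cdot,0)|\,\mathrm dt\le C\tau^{-2}.
\]
On the other hand, $g_1(s\be)\le-s^2/2$ for $s\ge0$, so
\[
\uf(0,v_0)=\int_0^T\bigl(\ip{b(v_0)}{B}+g_1(\sigma_0^*B)\bigr)\mathrm dt
\le C\tau^{-1}-\tfrac1{10}\tau^{-3}.
\]
Hence $\uf(0,v_0)\le u(0,v_0)-2$ for small $\tau$. The right side of
\eqref{eq:cheap} tends to zero faster than any power of $\tau$. If $\tau$ is
small enough in terms of $K$, part (i) therefore applies to every trained
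sequence and gives $\limsup|Y_0-\uf(0,v_0)|\le1$. This proves (iii).
\end{proof}

\begin{remark}
Large coefficients are not needed for the failure in (ii). Take $\beta_0=0$,
$\sigma_0=I_n$, $v_0=0$, and $r=a\ip v\be$ with $a>0$ in \eqref{eq:onestock}.
Then
\[
\uf(0,0)=-\theta^2T-2a\theta T^2-\tfrac23a^2T^3,\qquad
u(0,0)\ge-\theta^2T-2aRT,
\]
where the inequality is the maximum principle. The two values differ for every
$a>0$ once $\theta T\ge R$.
\end{remark}

\begin{remark}[Optimality of the rate]
Take an affine market with $\uf(0,v_0)\ne u(0,v_0)$. By Step~5, one exists for
every factor. Part (i) shows that every control has $\E Y_N^2\ge ch$ or
$|Y_0-u(0,v_0)|\ge c$. In both cases $\Err\ge ch$. So no tuning and no choice of
control improves the worst-case order in Theorem~\ref{thm:conv}(iii).
\end{remark}

\subsection{Thick Walls and a Persistent Bias}

The penalty is a sum of $N$ terms with no factor $h$. For fixed $\lambda>0$ and
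$d$, a bounded loss and \eqref{eq:coercive} force
$h\sum_i\E[|p_i^\perp|^2\one_{\{\delta(V_i)\le d/2\}}]=O(h)$ in any market. The
normal component is thus suppressed in a whole neighborhood of the boundary. We
show that this error, and any partial suppression of the same kind, can reach
the learned value.

\begin{theorem}\label{thm:thick}
For every $\rho_0\in(0,R)$ and $M\in(0,\infty)$, there is a market of the form
\eqref{eq:onestock} for which $M$ is admissible and the following holds. If
$\rho\ge\rho_0$ for all $N$, then every $M$-trained sequence satisfies
$\liminf Y_0>u(0,v_0)$.
\end{theorem}

\begin{proof}
Let $\theta\in(0,1]$ be small, put $\varepsilon=\theta^2$, and prescribe
\[
u(t,v)=\varepsilon(T-t)\ip{\sigma_0^{-1}v}{\be}\Bigl(1-\frac{|v|^2}{3R^2}\Bigr).
\]
Differentiating along rays gives
\begin{equation}\label{eq:normal}
\ip{\sigma_0^*\nabla u}{\nu}=\varepsilon(T-t)\bigl(1-|v|^2/R^2\bigr)\ip\nu\be .
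\end{equation}
So $u$ satisfies the Neumann and terminal conditions. Define $r$ by requiring
that $u$ solve \eqref{eq:pde} with the generator \eqref{eq:onestock}. Then $r$
is bounded and Lipschitz uniformly in $\theta$, and
$|Z_i^\circ|\le C\varepsilon\le M$. Below, $c$, $C$, and $O(\cdot)$ are uniform
in $\theta$, as is the constant of Proposition~\ref{prop:stab} for these
markets. The symbol $o(1)$ refers to $N\to\infty$ with $\theta$ fixed.

\step{Step 1. Expansion of the terminal value.}
Consider any sequence in $\cC_M$ with bounded loss, and put
$z_i=Z_i-Z_i^\circ$. Since $\lambda d^2\ge h\rho_0^2$ and $d\ge\rho_0$,
\eqref{eq:F1} gives $\Phi\to0$. Thus $\E\mathcal B^2\to0$ by \eqref{eq:B}. The
martingale $\sum_i\ip{q_i}{\Delta\xi_i-\E_i\Delta\xi_i}$ has second moment
$O(\sqrt h)$, by \eqref{eq:exit} and Lemma~\ref{lem:chain}(ii). Moreover,
$|g_\theta(z)+\theta^2+2\theta\ip z\be|\le|z|^2/2$ for all $z$. Summing
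\eqref{eq:err}, we obtain, in $L^2$,
\begin{equation}\label{eq:expand}
Y_N=y_0+\sum_i\ip{z_i}{\Delta W_i}+2\theta h\sum_i\ip{z_i}\be+Q+o(1),
\qquad |Q|\le C\Bigl(\varepsilon^2+h\sum_i|z_i|^2\Bigr).
\end{equation}

\step{Step 2. A comparison control.}
For $0<\delta<d$, set
\[
\varpi=\frac\lambda h\Bigl(\frac{\omega}{1-\omega}\Bigr)^2
|\sigma_0^*\vec n|^2|\sigma_0^{-1}\vec n|^2,\qquad
\vartheta=\frac{\varpi}{1+\varpi}.
\]
By \eqref{eq:layer}, $\lambda|\Delta Z_i|^2=h\varpi\ip{Z_i}\nu^2$ there. Set
$\vartheta=1$ on $\partial\D$ and $\vartheta=0$ on $\{\delta\ge d\}$. Define
\[
\zeta_i=-\vartheta\ip{Z_i^\circ}\nu\nu,\qquad
\Xi=\sum_i\ip{\zeta_i}{\Delta W_i},\qquad
\mathfrak m=h\sum_i\E\bigl[\vartheta\ip{Z_i^\circ}\nu^2\bigr]\le C\varepsilon^2,
\]
with all functions evaluated at $V_i$. Every control satisfies
\begin{equation}\label{eq:pointwise}
2\ip{\zeta_i}{z_i}-|\zeta_i|^2+\frac\lambda h|\Delta Z_i|^2
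\ge\vartheta\ip{Z_i^\circ}\nu^2 .
\end{equation}
Indeed, for $0<\delta<d$ the difference of the two sides is
$\varpi\ip{z_i-\zeta_i}\nu^2$. On $\partial\D$ the inequality follows from
$\ip{Z_i}\nu=0$, and for $\delta\ge d$ it is trivial.

The fields $Z_i^\circ+\zeta_i$ have norm at most $M$. Their normal components
$\ip{Z_i^\circ+\zeta_i}\nu$ are $O(\delta)$, so by \eqref{eq:layer} they come
from bounded raw outputs. On $\partial\D$ we take the raw output equal to the
field. This control gives equality in \eqref{eq:pointwise}. With $y_0=0$,
\eqref{eq:expand} shows that it has
$\|Y_N-\Xi\|_{L^2}\le C\theta\varepsilon+o(1)$. Therefore
\begin{equation}\label{eq:upper}
\inf_{\cC_M}\Loss\le\mathfrak m+C\theta\varepsilon^2+o(1).
\end{equation}

\step{Step 3. Trained controls.}
Now take an $M$-trained sequence. By \eqref{eq:upper} and
Proposition~\ref{prop:stab}, $h\sum_i\E|z_i|^2\le C\varepsilon^2+o(1)$. Hence
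$\E|Q|\le C\varepsilon^2+o(1)$. Since also $|Q|\le C$,
\[
\|Q\|_{L^{4/3}}\le C\varepsilon^{3/2}+o(1)=C\theta\varepsilon+o(1).
\]
If $\psi_i$ is adapted and $|\psi_i|\le1$, then $\sum_i\ip{\psi_i}{\Delta W_i}$
is centered and bounded in $L^4$. So \eqref{eq:expand} and H\"older's inequality
give
\begin{equation}\label{eq:dual}
\E\Bigl[Y_N\sum_i\ip{\psi_i}{\Delta W_i}\Bigr]
=h\sum_i\E\ip{z_i}{\psi_i}+O(\theta\varepsilon)+o(1).
\end{equation}
Apply this to $\psi_i=\zeta_i/(C\varepsilon)$ and use \eqref{eq:pointwise}:
\[
\Loss=\E(Y_N-\Xi)^2+2\E[Y_N\Xi]-\E\Xi^2+\Pen
\ge\E(Y_N-\Xi)^2+\mathfrak m-C\theta\varepsilon^2-o(1).
\]
Comparison with \eqref{eq:upper} yields
$\|Y_N-\Xi\|_{L^2}\le C\theta^{1/2}\varepsilon+o(1)$. Now \eqref{eq:dual} with
$\psi_i=\be$ gives
\[
h\sum_i\E\ip{z_i}\be=h\sum_i\E\ip{\zeta_i}\be+O(\theta^{1/2}\varepsilon)+o(1).
\]
Subtracting $\E Y_N$ from $Y_0$ lowers the loss by $(\E Y_N)^2$, so
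$\E Y_N\to0$. Taking expectations in \eqref{eq:expand}, we arrive at
\begin{equation}\label{eq:bias}
y_0=-2\theta h\sum_i\E\ip{\zeta_i}\be+O(\theta^{3/2}\varepsilon)+o(1).
\end{equation}

\step{Step 4. The sign of the bias.}
By \eqref{eq:normal},
\[
-\ip{\zeta_i}\be=\varepsilon\vartheta(T-t_i)\bigl(1-|V_i|^2/R^2\bigr)
\ip\nu\be^2\ge0 .
\]
On $\{0<\delta<\rho_0/2\}$ we have
$\varpi\ge c\lambda d^2/(h\delta^2)\ge c$, and hence $\vartheta\ge c$. Fix an
open ball $O$ whose closure lies in $\{0<\delta<\rho_0/2,\ \ip\nu\be\ne0\}$. The
paths from $v_0$ that stay in $\D$ on $[0,T/2]$ and in $O$ on $[T/4,T/2]$ form a
nonempty open set. The unreflected Ornstein--Uhlenbeck process gives it positive
probability, because $\sigma_0$ is invertible. The linearly interpolated
unreflected Euler chain converges in law to that process, and it agrees with
$(V_i)$ until it leaves $\oD$. It follows that
$\liminf\bigl(-h\sum_i\E\ip{\zeta_i}\be\bigr)\ge c\varepsilon$. By
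\eqref{eq:bias},
\[
\liminf_{N\to\infty}\bigl(Y_0-u(0,v_0)\bigr)\ge c\theta^3-C\theta^{7/2},
\]
which is positive for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (a), $\lambda>0$ for large $N$, and Theorem~\ref{thm:conv}(iii) gives (b).
Trained sequences exist, so (b) implies (c). If (a) fails, there is a
subsequence along which $\rho/h$ is bounded or $\rho$ is bounded away from zero.
In the first case Theorem~\ref{thm:thin}(iii), with any admissible
$M>M_{\rm free}$, contradicts (c). In the second case Theorem~\ref{thm:thick}
does.
\end{proof}

\section{Concluding Remarks}

For bounded near-minimizers of the population loss, the boundary treatment of
\cite{HSZ} is consistent precisely when $h\ll\rho\ll1$. No fixed pair
$(\lambda,d)$ meets this condition, since $\rho=0$ if $\lambda=0$, and $\rho=d$
for small $h$ otherwise. Shrinking $d$ like $h^{1/3}$ with $\lambda>0$ fixed
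restores convergence at the optimal order. One can also remove the compensation
term, the layer, and the penalty together. The term $\ip{q_i}{\Delta\xi_i}$ in
the error recursion then becomes $-\ip{p_i^\circ}{\Delta\xi_i}$. By
\eqref{eq:dir} this is $O(|\Delta_i|^2\one_{\cX_i})$ and can be absorbed in
$\mathfrak r_i$. The proof of Proposition~\ref{prop:stab} then gives
$\Err\le C(h+\E Y_N^2)$ for bounded integrands.

The results describe the objective of the solver. They make no claim about the
iterates of stochastic gradient descent, about sampling error, or about the
accuracy of the particular experiment in \cite{HSZ}. The constants may depend on
the dimension. The bound $M$ is imposed on the corrected integrand only. This
matters below the window, where our comparison control can have raw outputs of
order $1+d/\varrho$. Theorems~\ref{thm:conv} and \ref{thm:thick} are proved only
for finite $M$. We have not identified the limit below the window in markets
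that are not affine.

\appendix

\section{Proof of the Regularity Statement}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
We use the continuation argument of Amann and Crandall \cite{AC}. Let
$\mathcal L=\frac12\Tr(\sigma_0\sigma_0^*D^2)+\ip b\nabla$, fix $q>n+2$, and let
$\mathcal W=W^{1,2}_q((0,T)\times\D)$. We need three linear facts; see
\cite[Chapters~II and IV]{LSU} and \cite{DHP}. For $f\in L^q$, the equation
$\partial_tw+\mathcal Lw=f$ with zero Neumann and terminal data has a unique
solution in $\mathcal W$, and $\|w\|_{\mathcal W}\le C\|f\|_{L^q}$. The norm of
$\mathcal W$ controls H\"older norms of $w$ and $\nabla w$. If
$f\in C^{\alpha/2,\alpha}$, then $w\in C^{1+\alpha/2,2+\alpha}$.

Let $\cH_a$ be $\cH$ with its last argument projected onto the closed ball of
radius $a$. It is bounded and Lipschitz. For $s\in[0,1]$, Schauder's fixed point
theorem gives a classical solution $u^s$ of
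\[
\partial_tu^s+\mathcal Lu^s+\cH_a(t,v,\sigma_0^*\nabla u^s)-(1-s)\cH(t,v,0)=0
\]
with zero Neumann and terminal data. By the maximum principle, $u^0=0$, and
$w=u^s-u^{s'}$ satisfies $\|w\|_\infty\le C|s-s'|$. The Gagliardo--Nirenberg
inequality gives $\|\nabla w\|_{L^{2q}}^2\le C\|w\|_\infty\|w\|_{\mathcal W}$.
By the quadratic growth of $\cH$,
\[
\|w\|_{\mathcal W}\le C\bigl(1+\|u^{s'}\|_{\mathcal W}^2\bigr)
+C|s-s'|\,\|w\|_{\mathcal W},
\]
with $C$ independent of $a$. After finitely many steps of length at most
$1/(2C)$, we have a bound on $\|u^1\|_{\mathcal W}$, and hence on
$\|\nabla u^1\|_\infty$, that is independent of $a$. For large $a$, the function
$u^1$ therefore solves \eqref{eq:pde}. By uniqueness, $u^1=u$.
\end{proof}

\section{Proof of the Estimates for the Chain}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $F(v)=R^2-|v|^2$, so that $R\delta\le F\le2R\delta$ on $\oD$. Write $v=V_i$
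and $\Delta=\Delta_i$. On $\cX_i$, \eqref{eq:mirror} gives
\begin{equation}\label{eq:F}
|F(v+\Delta)|=2\ip\bc\bw+|\bw|^2,\qquad
F(V_{i+1})=\bigl(2\ip\bc\bw-|\bw|^2\bigr)^+ .
\end{equation}

\step{Step 1. Layers of width $x\ge\sqrt h$, and part (ii).}
We may assume $x\le R/2$. The function $\Theta(y)=\sqrt{y^2+x^2}$ is even,
convex, and $1$-Lipschitz. By \eqref{eq:F},
$\Theta(F(V_{i+1}))\ge\Theta(F(v+\Delta))-2|\Delta|^2$. The increment
\[
F(v+\Delta)-F(v)=-2\ip v\Delta-|\Delta|^2
\]
has conditional mean $O(h)$. If $\delta(v)\le x$, its modulus lies in
$[c\sqrt h,C\sqrt h]$ with conditional probability at least $c$. Since
$\Theta''\ge c/x$ on $[-Cx,Cx]$, convexity yields
\[
\E_i\Theta(F(V_{i+1}))-\Theta(F(V_i))\ge
-Ch+\frac{ch}x\one_{\{\delta(V_i)\le x\}} .
\]
Summing gives $h\,\E_j\sum_{i\ge j}\one_{\{\delta(V_i)\le x\}}\le Cx$. Taking
$x=l\sqrt h$ for $l=1,2,\dots$ and summing against the Gaussian weight proves
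the first bound in (ii). Expanding $\Sigma^l$ over ordered indices and
conditioning successively gives $\E\Sigma^l\le l!\,C^l$, which proves the
second.

\step{Step 2. Layers of width $x\le\sqrt h$.}
Call step $i$ \emph{grazing} if $\cX_i$ occurs and $\ip\bc\Delta<|\Delta|^2$. In
a reflected step that is not grazing, $|\bw|^2\le\ip\bc\bw$, and \eqref{eq:F}
gives $|F(v+\Delta)|\le3F(V_{i+1})$. So in any step that is not grazing,
$\delta(V_{i+1})\le x$ implies that $v+\Delta$ lies within $6x$ of $\partial\D$.
This shell meets each ball of radius $\sqrt h$ in volume at most
$Cxh^{(n-1)/2}$, and its distance from $v$ is at least $\delta(v)-6\sqrt h$. By
the Gaussian upper bound, its conditional probability is at most
$Cxh^{-1/2}k(v)$.

In a grazing step, $v=\bc-s\Delta$ gives $|\ip v\Delta|\le|\Delta|^2$ and
$F(v)\le2|\Delta|^2$. The event $|\Delta|^2>h^{7/8}$ has conditional probability
at most $Ch^2$. Put $x_*=2h^{7/8}/R$. When $\delta(v)\le x_*$, the variable
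$\ip v\Delta$ is conditionally Gaussian with variance at least $ch$. So grazing
has conditional probability at most
$Ch^{3/8}\one_{\{\delta(v)\le x_*\}}+Ch^2$.

Let $\mathsf N(x)=\E_j\sum_{i>j}\one_{\{\delta(V_i)\le x\}}$. These two bounds
and (ii) give
\[
\mathsf N(x)\le Cx/h+Ch^{3/8}\bigl(1+\mathsf N(x_*)\bigr).
\]
Taking $x=x_*$ and absorbing the last term, we get
$\mathsf N(x_*)\le Ch^{-1/8}$. Hence $\mathsf N(x)\le Cx/h+Ch^{1/4}$, which
completes (i).

\step{Step 3. Short times.}
Let $J$ be the first index with $|V_J-v_0|>\delta(v_0)/2$. Outside an event of
probability $Ch^2$, every $|\Delta_i|$ is smaller than $\delta(v_0)/4$. Then the
chain reaches index $J$ without reflection, and $\delta(V_i)>\delta(v_0)/4$ for
all $i\le J$. Since $b$ is bounded on $\oD$, the maximal inequality for Brownian
motion gives $\PP(t_J\le\tau)\le Ce^{-c/\tau}+Ch^2$. Applying (i) on each event
$\{J=j\}$ with $t_j\le\tau$ proves (iii).

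\step{Step 4. The density bound.}
Let $X$ be the unreflected Euler chain started at $x\in\oD$. It agrees with the
reflected chain as long as it stays in $\oD$. Let $t=lh\le T$, and write
$X_j=\E X_j+G_j$. The matrices $(I_n-h\beta_0)^{\pm j}$, $j\le N$, are uniformly
bounded. Hence, for $j\le l$,
\[
|\E X_j-x|\le Ct,\qquad ctI_n\le\operatorname{Cov}(G_l)\le CtI_n,\qquad
\E\max_{j\le l}|G_j|^2\le Ct .
\]
Gaussian regression gives $G_j=K_jG_l+G_j'$, where $|K_j|\le C$, the sequence
$G'$ is independent of $G_l$, and $\E\max_{j\le l}|G_j'|^2\le Ct$.

Suppose $x,y\in\ball(v_0,2\sqrt t)$. The density of $X_l$ at $y$ is then at
least $ct^{-n/2}$. Given $X_l=y$, we have $|X_j-v_0|\le C\sqrt t+|G_j'|$. Thus
there is $\tau_0>0$, with $2\sqrt{\tau_0}<\delta(v_0)$, such that for
$t\le\tau_0$ the conditioned chain stays in $\D$ with probability at least
$1/2$. For such $t$, $x$, and $y$, the $l$-step kernel of the reflected chain
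dominates $ct^{-n/2}\mathrm dy$.

Choose $c_1\le1$ with $2c_1\sqrt T\le\sqrt{\tau_0}$. The preceding bound proves
(iv) when $t_i\le\tau_0$. If $t_i>\tau_0$, split $[0,t_i]$ at grid points into
at most $4T/\tau_0$ intervals with lengths in $[\tau_0/4,\tau_0]$. Apply the
bound on each interval, and integrate the intermediate positions over
$\ball(v_0,\sqrt{\tau_0})$.
\end{proof}

\end{document}
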